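# DOES TEMPORAL UNEVENNESS HAVE A SCALING LAW IN DEPTH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A spiking neuron that fires while it is charging (online charge-and-fire, OCF) can disagree with one that first collects its whole input (accumulate-then-fire, ATF). A recent study of spiking language models bounds this *unevenness error* for one multi-threshold neuron with a randomly fluctuating input. We ask what the bound becomes when $D$ layers of such neurons are composed, each receiving fresh sub-Gaussian fluctuations. For every unit-gain network whose mean activations keep a fixed margin from the ends of the calibrated range, the mean-squared unevenness after $T$ steps is $O(D^2\log^3D/T^2)$. The logarithm cannot be removed. For a chain of neurons with independent Gaussian fluctuations, any fixed nonzero mean inside the range, and any number of thresholds, the error has order exactly $\min\{1,D^2\log^3D/T^2\}$ once $D$ and $T/D$ are large. When $D\ll T\ll D\log^{3/2}D$, this chain recovers its input under ATF and forgets it under OCF. The exponent comes from the Leighton–Shor matching theorem. Finally, if the fluctuating inputs can be filtered before they are added, a causal linear filter restores the bound $O(D^2/T^2)$.

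## 1 INTRODUCTION

A scaling law tells us how a resource must grow with the model. For a converted spiking network, one such resource is the number $T$ of time steps, and its value depends on when neurons may fire. Anonymous (2026) distinguish two regimes.

**Accumulate-then-fire (ATF).** A neuron responds after seeing all $T$ inputs. It quantizes their sum.

**Online charge-and-fire (OCF).** A neuron responds at every step and can release a charge of at most $R$ per step. Charge that arrives too late is stranded on the membrane.

Consider one neuron with $m$ thresholds of each sign and input $\mu+\xi_t$, where $\xi_t$ is $\sigma$-sub-Gaussian. Anonymous (2026, Eq. 14) compare the stranded charge with a reflected random walk and obtain

$$E_{\rm uneven}\le \frac{K}{T^2}\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big),\qquad \varepsilon=R-|\mu|. \tag{1}$$

Their conditional scaling theorem applies (1) to a whole network, with $K$ independent of its size. However, the charge that one neuron releases late is part of the next neuron's input. *How does $K$ grow with the depth $D$?*

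Two simple calculations suggest $K\asymp D^2$. One adds up $D$ single-neuron backlogs. The other pools the variance of all layers in one neuron. Both miss an interaction between layers, and the sharp answer for unit-gain networks is

$$K\asymp D^2\log^3D. \tag{2}$$

Our contributions are:

- An upper bound of order (2) for all stable unit-gain networks, with arbitrary widths and signed weights (Theorem 3.1).
- A matching lower bound for a chain with Gaussian fluctuations, at every fixed nonzero mean inside the range and every $m$ (Theorem 3.2). Below a horizon of order $D\log^{3/2}D$, the chain forgets its input (Theorem 3.3).
- A causal filter on the fluctuating inputs that removes the logarithm (Theorem 3.5).

## 2 RELATED WORK

**Unevenness in conversion.** Bu et al. (2022) identified unevenness as a source of conversion error. Hao et al. (2023) and Chen et al. (2026) reduce it using residual membrane potentials. Yan et al. (2026) study firing delays, and Oh & Lee (2026) prove tracking bounds for leaky networks. We use the multi-threshold neuron (Huang et al., 2024) in the uniformly spaced form of Anonymous (2026), together with their input model. Their bound (1) is the closest earlier result, and it is our case $D=1$.

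**Suprema of planar noise.** The maximum of planar noise over monotone or Lipschitz regions carries a factor $\log^{3/4}$ (Shor, 1986; Rhee & Talagrand, 1988; Leighton & Shor, 1989). The same factor governs the random field Ising model (Ding & Wirth, 2023). Otto et al. (2025), Otto & Palmieri (2026) and Cheng et al. (2026) obtain leading-order asymptotics for related variational problems. Our Lemmas A.1 and C.4 are versions of the known upper and lower bounds, and we claim no novelty for them.

These works concern a pure maximum. A signed neuron saturates in both directions, so a deep network alternates maxima and minima. Its positive and negative backlogs can cancel, and at mean zero they cancel exactly in expectation. Our main technical step shows that every nonzero mean breaks this cancellation at leading order.

**Queues and driven interfaces.** Representing queues in series by lattice paths is classical (Glynn & Whitt, 1991). There the noise is summed along the path, whereas here it is summed over the region that the path bounds. Transport with non-conserved noise goes back to Hwa & Kardar (1989).

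## 3 UNEVENNESS IN DEEP NETWORKS

### 3.1 NEURONS, NETWORKS AND ERRORS

Fix $R>0$ and an integer $m\ge1$, and set $\theta=R/m$. Let $[x]_R$ be $x$ clipped to $[-R,R]$, and let $\rho(x)=\theta\lfloor x/\theta+1/2\rfloor$. An OCF neuron starts at $v(0)=0$ and obeys

$$x(t)=\big[\rho\big(v(t-1)+I(t)\big)\big]_R,\qquad v(t)=v(t-1)+I(t)-x(t). \tag{3}$$

Its value is $\hat a^{\rm OCF}=T^{-1}\sum_t x(t)$. An ATF neuron emits spikes with total $T\hat a^{\rm ATF}=[\rho(\sum_t I(t))]_{RT}$.

In a network with $D$ layers, neuron $i$ receives

$$I_i(t)=\sum_j w_{ij}x_j(t)+g_i(t),\qquad g_i(t)=b_i+\xi_i(t).$$

Here $j$ ranges over the previous layer, the sum is empty in layer 1, and $g_i$ is the *side input*. Define the mean activations by $\mu_i=\sum_jw_{ij}\mu_j+b_i$. We assume the following for every neuron.

- **(A1) Unit gain.** $\sum_j|w_{ij}|\le1$.
- **(A2) Stability.** $|\mu_i|\le R-\varepsilon$, where $\varepsilon>0$.
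- **(A3) Fresh fluctuations.** $\mathbb E[e^{\lambda\xi_i(t)}\mid\mathcal F]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Here $\mathcal F$ contains all fluctuations at earlier steps and those of lower layers at step $t$.

The exact aggregate is $a_i=\sum_jw_{ij}a_j+T^{-1}\sum_tg_i(t)$. For a neuron in layer $D$, put

$$E_{\rm rep}=\mathbb E|\hat a^{\rm ATF}-a|^2,\qquad E_{\rm uneven}=\mathbb E|\hat a^{\rm OCF}-\hat a^{\rm ATF}|^2 .$$

The second definition is Eq. 80 of Anonymous (2026).

The **Gaussian chain** has one neuron per layer, all weights 1, $b_1=\mu$, all other biases 0, and independent $N(0,\sigma^2)$ fluctuations. It idealizes one coordinate of a residual stream to which every block adds a fluctuating current.

### 3.2 AN UPPER BOUND FOR EVERY ARCHITECTURE

**Theorem 3.1 (Depth dependence).** *Under (A1)–(A3), there is an absolute constant $C$ such that, for all $D,T,m\ge1$,*

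$$E_{\rm rep}\le\frac{CD^2}{T^2}\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big),\qquad E_{\rm uneven}\le\frac{CD^2}{T^2}\Big(\frac{\sigma^4}{\varepsilon^2}\log^3(2D)+\frac{R^2}{m^2}\Big).$$

To see the mechanism, let $X$ and $Y$ be the cumulative input and output of one neuron. Since $Y(t-1)\in\theta\mathbb Z$, Eq. (3) is equivalent to

$$Y(t)=\operatorname{med}\big\{Y(t-1)-R,\ \rho(X(t)),\ Y(t-1)+R\big\}. \tag{4}$$

Unrolling (4) bounds the stranded charge by the noise in a staircase-shaped region of the layer–time plane, minus $\varepsilon$ times its duration $s$. The best staircase collects noise of order $\sigma\sqrt{Ds}\log^{3/4}D$. Optimizing over $s$ gives $\sigma^2D\log^{3/2}D/\varepsilon$. Under ATF only rectangles occur, so there is no logarithm.

### 3.3 THE LAW IS SHARP

**Theorem 3.2 (Scaling law for unevenness).** *Consider the Gaussian chain with fixed $R,\sigma>0$ and $0<|\mu|<R$, and let $\varepsilon=R-|\mu|$.*

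*(a) There are $c,C>0$, depending only on $R,\sigma,\mu$, such that for all $m\ge1$, $D\ge C$ and $T\ge CD$,*

$$c\min\Big\{1,\frac{D^2\log^3D}{T^2}\Big\}\le E_{\rm uneven}\le C\min\Big\{1,\frac{D^2\log^3D}{T^2}\Big\}.$$

*(b) There are absolute constants $c',c''>0$ such that, if $\varepsilon\le c'R$, then*

$$E_{\rm uneven}\ge c''\,\frac{\sigma^4}{\varepsilon^2}\,\frac{D^2\log^3D}{T^2}$$

*for all $m\ge1$, $D\ge D_0(R,\sigma,\mu)$ and $T\ge D\log^2D$.*

The plateau in part (a) reflects a loss of the signal itself.

**Theorem 3.3 (Forgetting).** *Fix $R,\sigma,\delta>0$. There is $c>0$ with the following property. Run the Gaussian chain with the same fluctuations for every input $\mu$. If $T\le cD\log^{3/2}D$, then*

$$\sup_{\mu,\mu'\in[-R,R]}\big|\hat a^{\rm OCF}(\mu)-\hat a^{\rm OCF}(\mu')\big|\le\delta$$

*with probability tending to 1 as $T\to\infty$, uniformly in $D$ and $m$.*

In contrast, Theorem 3.1 and $\operatorname{Var}(a)=\sigma^2D/T$ show that $\hat a^{\rm ATF}\to\mu$ in mean square whenever $|\mu|<R$ is fixed and $T/D\to\infty$.

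**Remark 3.4.** For the chain of Theorem 3.2 at large depth, $E_{\rm uneven}\ge c\log^3D\cdot E_{\rm rep}$ for every $m$ and every $T\ge D\log^{3/2}D$. Thus enlarging $T$ or $m$ does not lead to the representation-dominated regime of Anonymous (2026). Their theorem is not contradicted, because its hypotheses fail in this model.

The condition $\mu\ne0$ is needed. At $\mu=0$, Lemma C.1 and Eq. (15) give $E_{\rm uneven}=O(D/T)$ for $T\ge D$.

### 3.4 REMOVING THE LOGARITHM

Suppose that $T$ is known and that each side input can be filtered before it is added. Let $\bar g_t$ be the mean of $g(1),\dots,g(t)$. Replace $g$ by

$$\tilde g(t)=\frac{T\bar g_t-\sum_{s<t}\tilde g(s)}{T-t+1}. \tag{5}$$

The filter forecasts the final total and spreads the unsent part evenly over the remaining steps. It is causal and linear, and it uses no knowledge of $b_i$, $\sigma$ or $D$. It preserves $\sum_{t\le T}g(t)$, so $a$ and $\hat a^{\rm ATF}$ are unchanged.

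**Theorem 3.5 (Causal repair).** *Under (A1)–(A3), filtering every side input by (5) gives*

$$E_{\rm uneven}\le\frac{CD^2}{T^2}\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big)$$

*with an absolute constant $C$. Conversely, on the Gaussian chain, let $s=\lfloor\sigma^2D/(4R^2)\rfloor\le T$. Every causal scheme with final outputs $|x(t)|\le R$ satisfies $\mathbb E|T^{-1}\sum_tx(t)-a|^2\ge R^2s^2/T^2$.*

Thus the factor $D^2$ is forced by causality and bounded spikes, while the factor $\log^3D$ can be avoided.

## 4 CONCLUSION

With fresh fluctuations at every layer, the sharp depth dependence of unevenness in stable unit-gain networks is $D^2\log^3D/T^2$. The Gaussian chain needs a horizon of order $D\log^{3/2}D$, whatever its number of thresholds.

These results concern activation error under the stated input model. Fluctuations in a converted language model may be correlated, and we report no experiments. The lower bounds are asymptotic, and we have not estimated the depth at which the logarithm becomes visible. We do not determine the leading constant or the exact order at $\mu=0$.

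## A STAIRCASE BOUNDS

Call an array $\zeta$ *$\sigma$-sub-Gaussian* if $\mathbb E e^{\langle c,\zeta\rangle}\le e^{\sigma^2|c|^2/2}$ for every deterministic array $c$. A *staircase* is a Young diagram anchored at a specified corner. Write $\zeta(S)$ for the sum of $\zeta$ over $S$.

We use two published results.

- **Generic chaining** (Vershynin, 2018, Theorem 8.5.5). Suppose that a process has sub-Gaussian increments for a metric $\mathsf d$. With probability at least $1-2e^{-u^2}$, its oscillation is at most $C(\gamma_2+u\operatorname{diam})$. Here $\gamma_2=\inf\sup_S\sum_{n\ge0}2^{n/2}\mathsf d(S,\mathcal T_n)$, the infimum being over sets with $|\mathcal T_0|=1$ and $|\mathcal T_n|\le2^{2^n}$.
- **The ellipsoid theorem** (Talagrand, 2021, Section 4.1), in a special case. The set $\{c:\sum_jj^2c_j^2\le1\}\subset\ell^2$ has partitions into at most $2^{2^n}$ cells, trivial for $n=0$, such that the cells $A_n(c)$ containing any point $c$ satisfy $\sum_n(2^n\operatorname{diam}A_n(c))^2\le C$.

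**Lemma A.1.** *For a $\sigma$-sub-Gaussian $p\times s$ array and $u\ge0$, with probability at least $1-2e^{-u^2}$,*

$$\max_S|\zeta(S)|\le C\sigma\sqrt{ps}\,\big(\log^{3/4}(2\min\{p,s\})+u\big).$$

*Proof.* By transposition assume $p\le s$. Use $\mathsf d(S,S')=\sigma|S\triangle S'|^{1/2}$, whose diameter is $\sigma\sqrt{ps}$.

Rescale the array to the unit square and rotate by $45^\circ$. Staircase boundaries become 1-Lipschitz functions vanishing at both ends of an interval. Their sine coefficients lie in a fixed multiple of the ellipsoid above. Also $|S\triangle S'|/(ps)$ is their $L^1$ distance, which is at most a constant times their $L^2$ distance.

For $n\le n_0=\lceil2\log_2p\rceil$, let $\mathcal T_n$ contain one staircase from each occupied cell. By Hölder's inequality,

$$\sum_{n\le n_0}(2^n\operatorname{diam}A_n)^{1/2}\le C(n_0+1)^{3/4}.$$

For $n>n_0$, round the $p$ row lengths to a grid of at most $2^{2^n/p}$ values. This gives $\mathsf d(S,\mathcal T_n)\le C\sigma\sqrt{ps}\,2^{-2^{n-1}/p}$. Since $2^n/p\ge2^{n/2}$, these terms contribute at most $C\sigma\sqrt{ps}$ to $\gamma_2$. Apply generic chaining, noting that the empty set is a staircase. ∎

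For an array with $p$ rows and cumulative row sums $B_d$, define

$$\Xi_\varepsilon(t)=\max_{0\le s_1\le\dots\le s_p\le t}\Big\{\Big|\sum_{d=1}^p\big(B_d(t)-B_d(s_d)\big)\Big|-\varepsilon(t-s_1)\Big\}\ge0 .$$

**Lemma A.2.** *For a $\sigma$-sub-Gaussian array and any $t$, with probability at least $1-4e^{-u^2}$,*

$$\Xi_\varepsilon(t)\le C\sigma^2p\,\big(\log^{3/2}(2p)+u^2\big)/\varepsilon .$$

*In particular, $\|\Xi_\varepsilon(t)\|_2\le C\sigma^2p\log^{3/2}(2p)/\varepsilon$.*

*Proof.* Put $h=C'\sigma^2p(\log^{3/4}(2p)+u)^2/\varepsilon^2$. For each $j\ge0$, apply Lemma A.1 to the last $\min\{t,\lfloor2^jh\rfloor\}$ columns with deviation $\sqrt{u^2+j}$. The failure probabilities sum to at most $4e^{-u^2}$.

If $C'$ is large, every staircase of duration at most $2^jh$ then has absolute sum at most $\varepsilon2^{j-1}h$. So staircases longer than $h$ have nonpositive penalized value, and the others have value at most $\varepsilon h/2$. ∎

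## B UPPER BOUNDS

### B.1 PROOF OF THEOREM 3.1

Equation (4) gives $Y(t)\le\max\{Y(t-1)-R,\rho(X(t))\}$, together with the mirror inequality. Hence

$$\pm Y(t)\le\theta/2+\max_{0\le s\le t}\{\pm X(s)-R(t-s)\}. \tag{6}$$

Let $Z_i(t)=Y_i(t)-\mu_it$ and $B_i(t)=\sum_{s\le t}\xi_i(s)$. By (A2),

$$\pm Z_i(t)\le\theta/2+\max_{0\le s\le t}\Big\{\pm\sum_jw_{ij}Z_j(s)\pm B_i(s)-\varepsilon(t-s)\Big\}. \tag{7}$$

Draw a path $\pi$ backwards from the output neuron, independently of the noise. From $i$, move to $j$ with probability $|w_{ij}|$, and stop with the remaining probability. Let $B^\pi_d$ be the cumulative noise at the path's neuron in layer $d$, multiplied by the signs of the weights traversed. Set $B^\pi_d=0$ in layers that the path does not reach. For each $\pi$, the underlying array is $\sigma$-sub-Gaussian by (A3).

A maximum of averages is at most the average of the maxima. Induction on (7) therefore gives

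$$\pm Z(T)\le D\theta/2+\mathbb E_\pi\max_{0\le s_1\le\dots\le s_D\le T}\Big\{\pm\sum_dB_d^\pi(s_d)-\varepsilon(T-s_1)\Big\}.$$

Since $T(a-\mu)=\mathbb E_\pi\sum_dB_d^\pi(T)$, where $\mu$ is the output neuron's mean,

$$T|\hat a^{\rm OCF}-a|\le D\theta/2+\mathbb E_\pi\Xi^\pi_\varepsilon(T). \tag{8}$$

An ATF neuron satisfies (6) at $t=T$ with $s$ restricted to $\{0,T\}$. The same induction gives

$$T|\hat a^{\rm ATF}-a|\le D\theta/2+\mathbb E_\pi(M^\pi-\varepsilon T)_+,\qquad M^\pi=\max_e\Big|\sum_{d\le e}B_d^\pi(T)\Big|.$$

Lemma A.1 with one column gives $\|M^\pi\|_4^2\le C\sigma^2DT$. Also $(M-\varepsilon T)_+\le M^2/(4\varepsilon T)$. By Minkowski's inequality,

$$T\|\hat a^{\rm ATF}-a\|_2\le D\theta/2+C\sigma^2D/\varepsilon. \tag{9}$$

This is the bound on $E_{\rm rep}$. Combining (8), (9) and Lemma A.2 gives the bound on $E_{\rm uneven}$. ∎

### B.2 PROOF OF THEOREM 3.5

Write $r_t=T-t+1$. Equation (5) gives $\tilde g(1)=\bar g_1$ and $\tilde g(t)-\tilde g(t-1)=T(\bar g_t-\bar g_{t-1})/r_t$. Therefore

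$$\tilde g(t)=\bar g_t+\sum_{s=2}^t\frac{s-1}{r_s}(\bar g_s-\bar g_{s-1}).$$

In particular, constants pass through unchanged. The linear forms $\bar g_s-\bar g_{s-1}$ are orthogonal to each other and to $\bar g_t$, and have squared norm $1/(s(s-1))$. So the coefficient vector of $\tilde g(t)$ has squared norm at most $1/t+2/r_t\le3/j_t$, where $j_t=\min\{t,r_t\}$.

Inequality (8) is deterministic, so it holds with the filtered noise $\tilde\xi$. Maximizing each column of a staircase separately gives

$$\Xi^\pi_\varepsilon(T)\le\sum_t(M_t-\varepsilon)_+,\qquad M_t=\max_e\Big|\sum_{d\le e}\tilde\xi^\pi_d(t)\Big|.$$

Lemma A.1 with one column gives $\mathbb P(M_t>y)\le C\exp(-cj_ty^2/(\sigma^2D))$. Consequently,

$$\|\Xi^\pi_\varepsilon(T)\|_2\le C\sum_{j\ge1}\sqrt{\sigma^2D/j}\;e^{-c\varepsilon^2j/(\sigma^2D)}\le C\sigma^2D/\varepsilon .$$

Together with (8) and (9), this proves the upper bound.

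For the converse, the last $s$ steps contribute to $Ta$ a Gaussian of variance $\sigma^2Ds$ that is independent of the past. They change the output total by at most $Rs$. Hence $\|Ta-\sum_tx(t)\|_2\ge\sigma\sqrt{Ds}-Rs\ge Rs$. ∎

## C LOWER BOUNDS FOR THE GAUSSIAN CHAIN

Rescale so that $\sigma=1$. We study the *unrounded* chain

$$Y_d(t)=\operatorname{med}\big\{Y_d(t-1)-R,\ Y_{d-1}(t)+B_d(t),\ Y_d(t-1)+R\big\},\qquad Y_d(0)=0 .$$

The median is monotone and commutes with adding constants. Thus solutions ordered at their initial time and at their input stay ordered. We call this the *comparison principle*. It implies that rounding changes $Y_D$ by at most $D\theta/2$.

For the input $Y_0(t)=Jt$, the total stranded charge is

$$U_{D,T}(J)=JT+\sum_dB_d(T)-Y_D(T)=\sum_dv_d(T).$$

Write $\bar U$ for its expectation, and define

$$\tau_\ell=\lceil\ell\log^{7/4}\ell\rceil,\qquad \bar U_\ell=\bar U_{\ell,\tau_\ell},\qquad V(J)=\liminf_{\ell\to\infty}\frac{\bar U_\ell(J)}{\ell\log^{3/2}\ell}.$$

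It is immediate that $V=\infty$ above $R$. We will propagate positivity of $V$ from there to every $J>0$.

Throughout, $k=\log D$. Asymptotic notation refers to $D\to\infty$ and may depend on fixed parameters such as $R$ and $\mu$.

### C.1 BLOCK INEQUALITIES

**Lemma C.1.** *For $J\ge0$, the mean $\bar U_{D,T}(J)$ is nonnegative and nondecreasing in $J$ and $D$, and it vanishes at $J=0$. Moreover, $V(J)=\infty$ for $J>R$, and*

$$\mathbb P\big(|U_{D,T}-\bar U_{D,T}|>u\sqrt{DT}\big)\le2e^{-u^2/2}.$$

*Proof.* Both $[y]_R$ and $y-[y]_R$ are nondecreasing in $y$. Hence every $v_d(t)$ is nondecreasing in $J$. At $J=0$ its mean vanishes by symmetry. This proves the first assertions.

Next, $Y_D(T)\le RT$ gives $\bar U_{D,T}(J)\ge(J-R)T$, so $V(J)=\infty$ for $J>R$.

Finally, raising one fluctuation by $h$ raises $Y_D(T)$ by an amount in $[0,h]$, by comparison. So $U$ is 1-Lipschitz in each of its $DT$ Gaussian coordinates, and Gaussian concentration applies. ∎

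Consider a block of $\ell$ consecutive layers, with cumulative input $X$, output $Y$ and total noise $B=\sum_dB_d$. Iterating (6) without rounding shows that, for each layer $d$ of the block,

$$Y_d(t)-\sum_{e\le d}B_e(t)\le\max_{s\le t}X(s)+\Xi_R(t). \tag{10}$$

Here layers are numbered within the block, and $\Xi_R$ uses the block's rows.

**Lemma C.2 (Restart).** *Let $t_0=t-\tau\ge0$. Let $U'(J)$ be the copy of $U_{\ell,\tau}(J)$ built from the block's noise in $(t_0,t]$. Then*

$$Y(t)-B(t)\le\max\Big\{\max_{s\le t_0}X(s)+J\tau+\Xi_R(t_0),\ \max_{t_0\le s\le t}[X(s)+J(t-s)]\Big\}-U'(J).$$

*Proof.* Denote the outer maximum by $\Gamma+J\tau$. Let $Y'$ be the chain started afresh at $t_0$ with input slope $J$. The functions

$$\Gamma+\sum_{e\le d}B_e(t_0)+Y'_d(s-t_0)$$

solve the original recursion for $t_0<s\le t$. They dominate $Y_d$ at $s=t_0$ by (10), and they dominate $X$ at $d=0$. Apply comparison. ∎

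Cut the first $n\ell\le D$ layers into $n$ blocks, numbered $i=0,\dots,n-1$ from the output end. Let $B^{(i)}$ be the total noise of block $i$, and put $M_i(r)=B^{(i)}(T)-B^{(i)}(T-r)$.

**Lemma C.3 (Good event).** *Let $\ell\ge\sqrt D$, $T\le D^2$, $\tau=\tau_\ell$ and $\eta=k^{-1/8}$. With probability $1-O(D^{-3})$, the following hold for all blocks and all inputs.*

*(i) For $\tau\le t\le T$ and $2\eta\le J\le4R$,*

$$Y(t)-B(t)\le\max_{0\le\lambda\le t}\big[X(t-\lambda)+J\min\{\lambda,\tau\}\big]-\bar U_\ell(J-2\eta)+O(\ell k^{11/8}).$$

*(ii) For all $t\le T$, we have $Y(t)-B(t)\le\max_{s\le t}X(s)+O(\ell k^{3/2})$.*

*(iii) For any $p$ consecutive blocks and any nondecreasing integers $r_i$ in an integer interval $[r,r']\subset[0,T]$,*

$$\Big|\sum_i\big(M_i(r_i)-M_i(r)\big)\Big|\le C_0\sqrt{\ell p(r'-r)}\,\big(\log^{3/4}(2p)+\sqrt k\big),$$

*where $C_0$ is absolute.*

*Proof.* Use Lemmas A.1, A.2 and C.1 with $u=5\sqrt k$. Take a union bound over runs of blocks, pairs of times, and $J'\in\eta\mathbb Z\cap[0,4R]$. This gives (iii), and also

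$$\Xi_R(t)=O(\ell k^{3/2}),\qquad U'(J')\ge\bar U_\ell(J')-O(\ell k^{11/8}).$$

Now (ii) follows from (10). For (i), choose a grid point $J'\in[J-2\eta,J-\eta]$ and apply Lemma C.2 with $J'$. For large $D$ we have $\Xi_R\le\eta\tau$, so $J'\tau+\Xi_R\le J\tau$. ∎

### C.2 A PROFITABLE STAIRCASE

The next lemma is the multiscale triangle construction behind the Leighton–Shor lower bound; see also Ding & Wirth (2023). We include a proof because we need slopes bounded on both sides.

**Lemma C.4.** *Let $n=8^h$ with $h\ge1$, and let $\Lambda\ge8\sqrt h$ be an integer. Let $M_0,\dots,M_{n-1}$ be independent random walks with $N(0,\ell)$ steps. There are random integers $0=\gamma_0<\dots<\gamma_n=n\Lambda$, with increments in $[\Lambda/2,3\Lambda/2]$, such that*

$$\mathbb E\sum_{i<n}M_i(\gamma_i)\ge c_0\,n\sqrt{\ell\Lambda}\,\log^{3/4}n,$$

*where $c_0>0$ is absolute.*

*Proof.* Set $\kappa=\lfloor\Lambda/(8\sqrt h)\rfloor$ and $f_0(i)=\Lambda i$. At stage $j=0,\dots,h-1$, divide $[0,n]$ into intervals of length $L_j=n8^{-j}$. The curve $f_j$ is affine on each of them. Call an interval *active* if its slope is within $\Lambda/4$ of $\Lambda$.

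On each active interval, add or subtract the tent with slopes $\pm\kappa$ and height $H_j=\kappa L_j/2$. This defines $f_{j+1}$, and we take $\gamma=f_h$. All slopes stay within $3\Lambda/8$ of $\Lambda$. Each stage increases the mean squared deviation of the slope from $\Lambda$ by at most $\kappa^2$. Hence the inactive fraction is always at most $16h\kappa^2/\Lambda^2\le1/4$.

It remains to choose the signs. Give the cell $(i,r)$ the value $M_i(r)-M_i(r-1)$. The *core* of an active interval consists of the cells with $i$ in its middle half and

$$f_j(i)-H_j/4<r\le f_j(i)+H_j/4 .$$

It has at least $\kappa L_j^2/8$ cells, all with $1\le r\le n\Lambda$. Add the tent if the sum over the core is positive, and subtract it otherwise.

On the middle half, the tent has height at least $H_j/2$. All later curves and cores lie within $H_j/7$ of $f_{j+1}$. So cores are disjoint. Each core ends up entirely below $\gamma$ if its sum is positive, and entirely above $\gamma$ otherwise.

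Each core is determined by cells examined earlier, so its sum is conditionally a centered Gaussian. Cells that are never examined contribute zero in expectation. The expected total is therefore at least

$$\sum_{j<h}\frac{3n}{4L_j}\sqrt{\frac{\ell\kappa L_j^2}{16\pi}}\ge c\,hn\sqrt{\ell\kappa}.$$

Since $\kappa\ge\Lambda/(16\sqrt h)$, the claim follows. ∎

### C.3 PROPAGATION OF POSITIVITY

In Lemma C.3(i) we may choose $J$, but we do not control the maximizing lag $\lambda$. We choose $J$ so that any departure from the staircase of Lemma C.4 adds more stranded charge than it can remove. Steering towards a reference path in this way is in the spirit of Krasovskii & Subbotin (1988).

**Proposition C.5.** *There are absolute constants $\eta_0,c_1>0$ with the following property. Let $0<A\le2R$ and $\mu=A-\Delta$, where $0<\Delta\le\eta_0A$. If $V(A)>0$, then $V(\mu)>0$. If $V(A)=\infty$, then $V(\mu)\ge c_1/\Delta$.*

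*Proof.* Take $\eta_0=\min\{1/8,\ c_0/(100C_0)\}$.

**Scales.** Fix $\alpha\in(0,1/3]$, and let $n$ be the largest power of 8 not exceeding $D^\alpha$. Set

$$T=\tau_D,\quad \ell=\lfloor D/n\rfloor,\quad K=\log n\sim\alpha k,\quad \Lambda=\Big\lceil\frac{c_0^2\ell K^{3/2}}{4\Delta^2}\Big\rceil,\quad W=\ell k^{15/8}.$$

With $\tau=\tau_\ell$, we have $\Lambda=o(\tau)$, $\tau=o(W)$ and $W=o(D)$.

Since $V(A)>0$ and $\log\ell\ge k/2$, we can choose $\alpha$ so that $\bar U_\ell(A)\ge A\Lambda$ for all large $D$. If $V(A)=\infty$, take $\alpha=1/3$. Monotonicity and nonnegativity then give, for $J\in[A/2,3A/2]$,

$$\bar U_\ell(J-2\eta)\ge G(J)-4\eta\Lambda,\qquad G(J):=2\Lambda(J-A)_+ .$$

Let $\gamma$ be given by Lemma C.4, with increments $q_i=\gamma_{i+1}-\gamma_i$. We work on the good event and write $U=U_{n\ell,T}(\mu)$.

**Tracing the output backwards.** Define

$$\psi(z)=\tfrac A2\,[z/W]_1,\qquad \Psi(z)=\int_0^z\psi .$$

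Start at $r_0=0$. Given $r_i$, set $z_i=r_i-\gamma_i$ and $J_i=A-\psi(z_i)$. Apply Lemma C.3(i) to block $i$ at time $T-r_i$ with $J=J_i$. Let $\lambda_i$ attain the maximum, and set $r_{i+1}=r_i+\lambda_i$ and $\lambda_i'=\min\{\lambda_i,\tau\}$.

If $T-r_i<\tau$, use part (ii) instead. This costs an additional $O(\ell k^{3/2})$ for that block. It can only happen if $r_n\ge T/2$, in which case the total additional cost is $O(Dk^{3/2})=o(r_n)$.

Write $\mathcal E$ for any term that is $o(Dk^{3/2}+|z_n|)$ uniformly on the good event. Since $r_n=n\Lambda+z_n$, the additional cost is such a term. Summing the block inequalities gives

$$U\ge\sum_iM_i(r_i)-\Delta r_n+\sum_i\big[A\lambda_i-J_i\lambda_i'+G(J_i)\big]-\mathcal E. \tag{11}$$

**The gain from departures.** The function $\Psi$ is $A/2$-Lipschitz, and its derivative is $A/(2W)$-Lipschitz. Since $z_{i+1}=z_i+\lambda_i-q_i$,

$$\Psi(z_{i+1})-\Psi(z_i)\le\psi(z_i)(\lambda_i'-q_i)+\frac A{4W}(\lambda_i'-q_i)^2+\frac A2(\lambda_i-\lambda_i').$$

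The quadratic terms sum to at most $A\tau(r_n+n\Lambda)/(4W)=\mathcal E$. Moreover,

$$A\lambda_i-J_i\lambda_i'=A(\lambda_i-\lambda_i')+\psi(z_i)\lambda_i' .$$

Considering the two signs of $\psi(z_i)$ and using $q_i\in[\Lambda/2,3\Lambda/2]$, we also have

$$\psi(z_i)q_i+G(J_i)\ge|\psi(z_i)|\,\Lambda/2 .$$

Let $P$ be the number of indices $i<n$ with $|z_i|\ge W$. Telescoping, and using $\Psi(z)\ge\frac A2(|z|-W)$, we obtain

$$\sum_i\big[A\lambda_i-J_i\lambda_i'+G(J_i)\big]\ge\frac A2|z_n|+\frac{A\Lambda}4P-\mathcal E. \tag{12}$$

**The loss from departures.** If $|z_i|<W$, Lemma C.3(iii) gives

$$|M_i(r_i)-M_i(\gamma_i)|=O(\sqrt{\ell Wk})=O(\ell k^{23/16})=o(\ell k^{3/2}).$$

Split the other indices into maximal runs. A run of length $p$ is preceded by an index with $|z_i|<W$. It is also followed by one, unless it ends at $n-1$. Both $r_i$ and $\gamma_i$ are nondecreasing. On the run they therefore lie in a common interval of length at most $3\Lambda p+2W$, with $|z_n|$ added for a run ending at $n-1$.

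Apply Lemma C.3(iii) to both sequences. For large $D$, the factor $\log^{3/4}(2p)+\sqrt k$ is at most $2K^{3/4}$ and also at most $3\sqrt{pk}$. Thus the run contributes at most

$$7C_0\,p\sqrt{\ell\Lambda}\,K^{3/4}+O\big(p\sqrt{\ell Wk}\big)$$

to $|\sum_i(M_i(r_i)-M_i(\gamma_i))|$. A run ending at $n-1$ contributes at most an additional

$$4C_0\sqrt{\ell p|z_n|}\,K^{3/4}\le\frac A4|z_n|+\frac{16C_0^2\,p\,\ell K^{3/2}}A .$$

Our choices give $C_0\sqrt\ell\,K^{3/4}\le2C_0\Delta\sqrt\Lambda/c_0\le A\sqrt\Lambda/50$. Since $7/50+16/2500<1/4$,

$$\sum_iM_i(r_i)\ge\sum_iM_i(\gamma_i)-\frac{A\Lambda}4P-\frac A4|z_n|-\mathcal E. \tag{13}$$

**Conclusion.** Insert (12) and (13) into (11), and use $\Delta r_n\le\Delta n\Lambda+A|z_n|/8$. The terms in $P$ cancel. The coefficient of $|z_n|$ is at least $A/8-o(1)>0$. Hence, on the good event,

$$U\ge\sum_iM_i(\gamma_i)-\Delta n\Lambda-o(Dk^{3/2}).$$

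Both $U$ and $\sum_iM_i(\gamma_i)$ have $L^2$ norm $O(D^2)$. By Cauchy–Schwarz, the bad event contributes $o(D)$ to their expectations. Lemmas C.1 and C.4 now give

$$\bar U_D(\mu)\ge c_0n\sqrt{\ell\Lambda}\,K^{3/4}-\Delta n\Lambda-o(Dk^{3/2})=\Big(\frac{c_0^2\alpha^{3/2}}{4\Delta}-o(1)\Big)Dk^{3/2}.$$

This proves both assertions. ∎

Start from $V(2R)=\infty$ and apply the proposition repeatedly with $\Delta=\eta_0A$. By monotonicity, $V(J)>0$ for every $J>0$. Applying it once with $A=R+e$ and $\Delta=2e$ gives

$$V(R-e)\ge\frac{c_1}{2e}\qquad\text{for }0<e\le\eta_0R/2 . \tag{14}$$

### C.4 ARBITRARY HORIZONS

**Lemma C.6.** *For each $J\in(0,R]$ there is $\nu>0$ with the following property. Let $\mu\in[J,R]$, $T\le\tau_D$, $n=\lceil k\rceil$ and $D'=n\lfloor D/n\rfloor$. With probability $1-O(D^{-3})$, for every input with $Y_0(t)\le\mu t$ on $[0,T]$,*

$$\max_{t\le T}Y_{D'}(t)\le\max\{JT,\ \mu T-\nu Dk^{3/2}\}+O(Dk^{11/8}).$$

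*Proof.* Choose $\nu$ with $0<2\nu<V(J/2)$, and use blocks of depth $\ell=\lfloor D/n\rfloor$. For large $D$, the last two terms in Lemma C.3(i) sum to at most $-\nu Dk^{3/2}/n$.

Trace backwards from time $t$, using this fixed $J$ in every block. Stop on reaching either the input or a block output at a time below $\tau_\ell$. By Lemma C.3(iii), the noise collected is $O(\sqrt{DTk})=O(Dk^{11/8})$.

If we reach the input at time $s$, the remaining terms total at most

$$\mu s+J(t-s)-\nu Dk^{3/2}\le\mu T-\nu Dk^{3/2}.$$

Otherwise they total at most $JT+R\tau_\ell=JT+O(Dk^{3/4})$. ∎

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1 and $E_{\rm uneven}\le4R^2$. The unrounded chain is symmetric and our rounding bounds are two-sided, so we may assume $\mu>0$. By (9) and the rounding bound,

$$\big|T(\hat a^{\rm ATF}-\hat a^{\rm OCF})-U_{D,T}(\mu)\big|\ \text{ has $L^2$ norm at most }\ DR+CD/\varepsilon. \tag{15}$$

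In particular, $T\sqrt{E_{\rm uneven}}\ge\bar U_{D,T}(\mu)-O(D)$. For (a), it suffices to show that $\bar U_{D,T}(\mu)\ge c\min\{T,Dk^{3/2}\}$ when $D$ and $T$ are large. There are three ranges.

1. Suppose $T\ge\tau_D$. Apply Lemma C.2 to the whole chain with $\tau=\tau_D$ and $0<J<\mu$. It gives
$$U_{D,T}(\mu)\ge U'(J)-\big(\Xi_R(T-\tau_D)-(\mu-J)\tau_D\big)_+ .$$
By Lemma A.2, the last term has mean at most $\mathbb E\,\Xi_R^2/((\mu-J)\tau_D)=O(Dk^{5/4})$. Thus $\bar U_{D,T}(\mu)\ge\bar U_D(J)-O(Dk^{5/4})$, uniformly in $T$. Now use $V(J)>0$.

2. Suppose $Dk^{3/2}\le T\le\tau_D$. Apply Lemma C.6 with $J=\mu/2$, using $Y_{D'}(T)\le RT$ on the bad event. Monotonicity in depth gives
$$\bar U_{D,T}(\mu)\ge\mu T-\mathbb EY_{D'}(T)\ge\big(\min\{\mu/2,\nu\}-o(1)\big)Dk^{3/2}.$$

3. Suppose $T<Dk^{3/2}$. Let $D_1\le D$ be the largest integer with $D_1\log^{3/2}D_1\le T$. The second range applies at depth $D_1$, so $\bar U_{D,T}(\mu)\ge\bar U_{D_1,T}(\mu)\ge cT$.

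For (b), take $c'=\eta_0/4$. Use the first range with $J=R-2\varepsilon$, together with (14) and (15). Undoing the normalization $\sigma=1$ gives the factor $\sigma^4/\varepsilon^2$. ∎

**Proof of Theorem 3.3.** We may assume $\delta\le R$. Take $J=\delta/4$, let $\nu$ be given by Lemma C.6, and set $c=\nu/R$.

Let $D_1$ be the least integer with $\nu D_1\log^{3/2}D_1\ge RT$. Then $D_1\le D$ and $T\asymp D_1\log^{3/2}D_1$. Apply Lemma C.6 at depth $D_1$ with $\mu=R$, and apply it again with the noise negated. With probability $1-o(1)$, at one layer $D'\le D_1$,

$$|Y_{D'}(t)|\le\delta T/4+o(T)$$

for all $t\le T$ and all inputs in $[-R,R]$ simultaneously. Rounding adds at most $D_1R/2=o(T)$.

For large $T$, any two rounded cumulative outputs at layer $D'$ therefore differ by at most $\delta T$ throughout $[0,T]$. Their maximal difference lies in $\theta\mathbb Z$. Recursion (4) is monotone and commutes with shifts in $\theta\mathbb Z$, so this difference cannot increase in later layers. Dividing by $T$ completes the proof. ∎
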